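# Exact recursive estimation under bounded disturbances: logarithmic-time updates at order two and hardness of vertex counting at order three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hill, Luo and Schwerdtfeger showed how to carry one boundary point of the state uncertainty set of a scalar linear plant through a measurement. We study the cost of carrying the whole boundary, for time-varying multivariable plants of fixed dimensions with componentwise noise bounds. For every order we give a one-to-one rule for propagating faces, and update the list of face incidences in linear time. For order two, a set with $N$ vertices can be updated exactly in $O(\log N)$ arithmetic operations. Its number of vertices, its area and any requested vertex are then available within the same bound, although $N$ can be $2^k$ after $k$ measurements. For the time-varying class this bound is optimal among algorithms based on arithmetic and comparisons. For order three, computing the number of vertices from the plant and the measurements is #P-hard, even for minimal time-invariant scalar plants.

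## 1. Introduction

When the disturbances and measurement errors of a linear plant are known only through bounds, the first $k$ measurements confine the state to a set $S_k$, the *uncertainty set*. Under componentwise bounds it is a polytope. It is used in fault detection, model validation and constrained control, and its recursive description goes back to Schweppe [16] and Witsenhausen [20].

Exact methods are of two kinds. Some maintain explicit lists of inequalities or vertices, for example by Fourier–Motzkin elimination [18]. An update then costs at least as much as writing the list. Others keep past disturbances as auxiliary variables, as constrained zonotopes do [17]. Their update is cheap, but each boundary point requires a linear program whose size grows with $k$. A strongly polynomial algorithm for linear programming has recently been announced [22]. Used here, it would still deliver one boundary point at a time, at a cost that grows with $k$ even when $S_k$ is simple.

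The closest earlier work is that of Hill, Luo and Schwerdtfeger [8], for time-invariant scalar plants. They propagate a boundary point together with a supporting direction, and their main theorem says that every vertex of $S_k$ arises in this way from some boundary point of $S_{k-1}$. In [9] they extend the rule to all boundary points and directions, and sketch an algorithm that updates explicit lists of vertices and facets; see also [7]. Time-varying and multivariable plants are left open there.

We first extend their rule to such plants and sharpen it to a bijection on faces. We then show that for second-order plants the vertices need not be visited at all. A bounded number of affine maps carries the whole boundary forward, and this gives an exact update whose arithmetic cost is logarithmic in the number of vertices. On an example from the class considered in [8], processing $k$ measurements takes $O(k^2)$ operations, whereas an explicit list has $2^k$ entries. Finally we show that counting vertices, which the second-order procedure does at no extra cost, is #P-hard for the third-order plants of [8].

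Several ingredients are borrowed. The face rule rests on classical facts about sections and projections of polytopes [5, 14, 21]. Storing convex chains in balanced trees is a technique from [13], and related trees for polygons that are cut and moved appear in [1, 6]. Sharing subtrees to represent exponentially long sequences comes from [12, 15]. Our hard instances use the folding found in Goldfarb's cube [2] and in [3], together with an encoding of subset sums from the theory of compressed strings [10, 11]. The main new steps are Proposition 5.2, which finds the pieces of the next boundary in logarithmic time, and the construction of Section 6, which fits the encoding into a minimal scalar plant of order three.

## 2. Problem formulation

The plant is
$$
x_k=Ax_{k-1}+Bv_k,\qquad y_k=Cx_{k-1}+Dv_k,\qquad z_k=y_k+w_k,
$$
where $x_k\in\mathbb R^m$, $v_k\in\mathbb R^q$, $z_k\in\mathbb R^p$, $\|v_k\|_\infty\le1$ and $\|w_k\|_\infty\le1$. The four matrices may change with $k$, and no rank conditions are imposed. The initial state is known, so $S_0=\{x_0\}$. With
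$$
Q=\{(y,v):\|y-z_k\|_\infty\le1,\ \|v\|_\infty\le1\},
$$
the uncertainty sets satisfy
$$
S_k=\{Ax+Bv:\ x\in S_{k-1},\ (Cx+Dv,v)\in Q\}.\tag{2.1}
$$
As in [8], the point $x$ in (2.1) is called a *precursor* of $Ax+Bv$. The sets may have empty interior. The number of vertices of $S_k$ is denoted $N_k$.

### 2.1. Notation and preliminaries

Faces of a polytope $S$ are nonempty and include $S$ itself. We write $h_S$ for the support function, $\operatorname{ri}$ for relative interior, and $\mathcal N_S(\Phi)$ for the normal cone at a face $\Phi$. The relative interiors of the faces partition $S$. A vector $f$ lies in $\operatorname{ri}\mathcal N_S(\Phi)$ exactly when $\Phi$ is the set of maximizers of $\langle f,\cdot\rangle$ on $S$; we then say that $f$ *exposes* $\Phi$.

The *incidence list* of $S$ consists of all pairs of faces $\Phi\subseteq\Phi'$, together with the coordinates of the vertices. The number of these pairs is denoted $\iota(S)$.

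### 2.2. Transfer function description

We call the plants of [8] *standard scalar plants*. They are time-invariant with $p=q=1$ and transfer function $\hat n/\hat d$, where
$$
\hat n(\lambda)=\sum_{i=0}^m n_{i+1}\lambda^i,\qquad \hat d(\lambda)=\sum_{i=0}^m d_{i+1}\lambda^i
$$
are coprime, $d_1=1$ and $d_{m+1}\ne0$. The realization used there is
$$
x_k=(\xi_{k-m+1},\dots,\xi_k),\qquad v_k=\sum_{i=0}^m d_{i+1}\xi_{k-i},\qquad y_k=\sum_{i=0}^m n_{i+1}\xi_{k-i}.\tag{2.2}
$$

### 2.3. Measuring the cost

An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers, or a pointer manipulation. The data influence branching and memory addresses only through comparisons. The dimensions $m,p,q$ are fixed, and the constants in operation counts depend only on them. *Polynomial time* refers to bit complexity for rational data.

## 3. Statement of the results on propagating uncertainty sets

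The dual recursion relates a direction $x^*$ at time $k-1$ to a direction $f$ at time $k$ by
$$
A^Tf=x^*+C^Ty^*,\qquad B^Tf=v^*+D^Ty^*.\tag{3.1}
$$

**Definition 3.1.** A face $\Phi$ of $S_{k-1}$ and a face $\Psi$ of $Q$ are *strictly aligned* if both of the following hold.

- **(P)** There are $x\in\operatorname{ri}\Phi$ and $(y,v)\in\operatorname{ri}\Psi$ with $y=Cx+Dv$.
- **(D)** There are $x^*\in\operatorname{ri}\mathcal N_{S_{k-1}}(\Phi)$, $(y^*,v^*)\in\operatorname{ri}\mathcal N_Q(\Psi)$ and $f$ satisfying (3.1).

For a standard scalar plant, the second equation of (3.1) and the last $m-1$ components of the first determine $f$. The remaining component becomes
$$
d_{m+1}v^*+n_{m+1}y^*=-x_1^*.\tag{3.2}
$$
Thus (P) and (D) are the two line conditions of [8], imposed on relative interiors. The following theorem is proved in Section 4.

**Theorem 3.2.** *Let $S_{k-1}\neq\emptyset$.*

1. *The map*
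$$
(\Phi,\Psi)\longmapsto\{Ax+Bv:\ x\in\Phi,\ (Cx+Dv,v)\in\Psi\}
$$
*is a bijection from the strictly aligned pairs to the faces of $S_k$. It preserves inclusion in both directions.*
2. *The normal cone of this face consists of the $f$ that satisfy (3.1) for some $x^*\in\mathcal N_{S_{k-1}}(\Phi)$ and $(y^*,v^*)\in\mathcal N_Q(\Psi)$.*
3. *Every vertex of $S_k$ has a precursor in a face of $S_{k-1}$ of dimension at most $p$.*
4. *We have $\iota(S_k)\le5^{p+q}\iota(S_{k-1})$, and the incidence list of $S_k$ can be computed from that of $S_{k-1}$ in $O(\iota(S_{k-1}))$ operations.*

For $m\le3$, Euler's formula makes this update linear in the number of vertices. For $m=2$ much more is true. Put $L_k=\log(N_k+2)$. By Theorem 3.2, $L_k=O(k)$ for $k\ge1$. Our main result and the lower bound after it are proved in Section 5.

**Theorem 3.3.** *Let $m=2$. There is an exact representation of the uncertainty sets with the following properties.*

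1. *The representation of $S_k$ is computed from that of $S_{k-1}$, the current matrices and $z_k$ in $O(L_{k-1})$ operations. Emptiness is detected.*
2. *Each of the following can then be found in $O(L_k)$ operations:*
   - *the number $N_k$, the area of $S_k$, and its centroid if the area is positive;*
   - *the $i$-th vertex in cyclic order, or a vertex maximizing a given linear function;*
   - *whether a given point belongs to $S_k$ and, if so, the normal cone there.*
3. *A precursor of any given point of $S_k$, together with the normal cone of $S_{k-1}$ at that precursor, can be found in $O(L_{k-1})$ operations.*

*In particular, the first $k$ updates take $O(k^2)$ operations in total. For rational data the updates and queries run in polynomial time.*

**Proposition 3.4.** *Let $m=2$, and let $S_{k-1}$ have nonempty interior and $N$ vertices. However $S_{k-1}$ is stored, finding a vertex that maximizes a given linear function requires at least $\log_3N$ comparisons in the worst case. Moreover, there are matrices for step $k$ for which computing $N_k$ from $z_k$ requires at least $\log_3(N-1)$ comparisons in the worst case.*

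The saving over explicit lists can be exponential, as a known polytope shows.

**Example 3.5.** Take $\hat d=1+\lambda/3-\lambda^2/48$, $\hat n=2-\hat d$, $x_0=0$ and $z_j=1$ for all $j$. With $c_j=\xi_{j-1}/3-\xi_{j-2}/48$, the constraints $y_j\ge0$ and $v_j\le1$ read
$$
c_j\le\xi_j\le1-c_j .
$$
By induction they imply $\xi_j\ge c_j\ge\xi_{j-1}/6\ge0$, so the constraints $v_j\ge-1$ and $y_j\le2$ are redundant. This is Goldfarb's cube with parameters $\epsilon=1/3$ and $\gamma=1/16$. Whenever $0<4\gamma<\epsilon<1/2$, the projection of the $k$-dimensional cube onto its last two coordinates has $2^k$ vertices [2, Theorem 4.4]. Hence $N_k=2^k$.

The last result, proved in Section 6, explains the restriction to order two.

**Theorem 3.6.** *The following problem is #P-hard under polynomial-time Turing reductions: given a standard scalar plant of order three with rational coefficients and $x_0=0$, and rational measurements $z_1,\dots,z_k$, compute $N_k$.*

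Thus Theorem 3.3, including its polynomial-time assertion, cannot hold for $m=3$ unless every function in #P is computable in polynomial time.

## 4. Propagating faces

**Proof of Theorem 3.2.** Write $S=S_{k-1}$ and define
$$
J(x,v)=(x,Cx+Dv,v),\qquad \Pi=J^{-1}(S\times Q),\qquad \pi(x,v)=Ax+Bv.
$$
Then $\Pi$ is a polytope and $S_k=\pi(\Pi)$.

If (P) holds, then $\Theta=J^{-1}(\Phi\times\Psi)$ is a face of $\Pi$ with relative interior $J^{-1}(\operatorname{ri}\Phi\times\operatorname{ri}\Psi)$ [14, Theorem 6.7]. These relative interiors partition $\Pi$, so every face of $\Pi$ comes from exactly one pair satisfying (P). Inclusion of pairs gives inclusion of faces. Conversely, if $\Theta\subseteq\Theta'$, then $\Phi'\times\Psi'$ contains a relative interior point of $\Phi\times\Psi$, and therefore contains $\Phi\times\Psi$.

Normal cones are generated by the tight inequalities, so
$$
\mathcal N_\Pi(\Theta)=J^T\big(\mathcal N_S(\Phi)\times\mathcal N_Q(\Psi)\big).\tag{4.1}
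$$
The same identity holds for relative interiors [14, Theorem 6.6]. Equation (3.1) says that $\pi^Tf=J^T(x^*,y^*,v^*)$. Hence (D) says that $\Theta$ is exposed by a vector $\pi^Tf$, that is, $\Theta$ is the full preimage in $\Pi$ of a face of $S_k$. This proves statement 1. Statement 2 follows from (4.1), because $f$ is normal to $S_k$ at $\pi(\Theta)$ exactly when $\pi^Tf\in\mathcal N_\Pi(\Theta)$.

Every vertex of $S_k$ is the image of a vertex $\Theta$ of $\Pi$. The range of the injective map $J$ has codimension $p$, so the pair belonging to $\Theta$ satisfies
$$
0=\dim\Theta\ge\dim\Phi+\dim\Psi-p.
$$
This proves statement 3.

The inequality in statement 4 follows from statement 1 and $\iota(Q)=5^{p+q}$. For the algorithm, note that one pass through an incidence list gives the affine hull of every face. This gives the dimension of every face, and the outer normal of every facet within the affine hull of the polytope. Each of the following steps now takes linear time and enlarges the list by at most a constant factor.

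*Product with an interval.* Faces are products of faces, ordered componentwise.

*Intersection with a half-space $\{\ell\le0\}$, where $\ell$ is affine.* Apply the argument for (P) with a half-line in place of $Q$. There is a new face $(\Theta,-)$ if $\ell$ is negative at some vertex of $\Theta$. There is a new face $(\Theta,0)$ if $\ell$ vanishes at all vertices of $\Theta$ or takes both signs on them. Inclusion is componentwise, with $0$ below $-$. New vertices occur only on edges along which $\ell$ changes sign.

*Projection along a vector $e$.* If $e$ is not parallel to the affine hull, the incidences do not change. Otherwise we keep the faces whose normal cones have relative interior meeting $e^\perp$. That relative interior consists of the strictly positive combinations of the normals of the facets containing the face, plus vectors orthogonal to the affine hull. So a face is kept exactly when the inner products of these normals with $e$ all vanish or take both signs. Incidences are inherited, and the minimal faces kept give the new vertices.

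We obtain $\Pi$ from $S$ by $q$ products and $2p$ intersections. The map $\pi$ is a composition of at most $m+q$ projections and an injective linear map. ∎

## 5. Propagating whole arcs of the boundary

In this section $m=2$. A *polygon* is a convex polytope in the plane, possibly of lower dimension. A *chain* is a sequence of consecutive edges, and a *sector* is an open convex cone bounded by two rays. The following tool is proved in the Appendix.

**Proposition 5.1.** *Polygons and chains can be stored so that each of the following takes $O(\log(N+2))$ operations, where $N$ is the number of edges involved, and leaves its arguments intact:*

- *forming the image of a polygon under an affine map, or its intersection with a half-plane;*
- *extracting the chain of edges whose outer normals lie in a given sector;*
- *concatenating two chains;*
- *answering the queries in statement 2 of Theorem 3.3.*

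### 5.1. A bounded family of affine maps

Write $S=S_{k-1}$, and write the condition $(Cx+Dv,v)\in Q$ as $Fx+Gv\le b$. A *basis* is a set $I$ of $q$ rows for which $G_I$ is invertible. For each of the $O(1)$ bases define
$$
\begin{aligned}
v_I(x)&=G_I^{-1}(b_I-F_Ix), & g_I(x)&=Ax+Bv_I(x),\\
\Omega_I&=\{x:Fx+Gv_I(x)\le b\}, & K_I&=\{f:G_I^{-T}B^Tf\ge0\},
\end{aligned}
$$
and put $P_I=g_I(S\cap\Omega_I)$. For a scalar plant with $D\ne0$ the bases are the four sides of the square $Q$.

Clearly $P_I\subseteq S_k$. If $f\in K_I$ and $Fx+Gv\le b$, then multiplying the rows in $I$ by the nonnegative entries of $G_I^{-T}B^Tf$ and adding gives $\langle f,Bv\rangle\le\langle f,Bv_I(x)\rangle$. Therefore, when $P_I\ne\emptyset$,
$$
h_{P_I}(f)\le h_{S_k}(f)\le h_{g_I(S)}(f)\qquad(f\in K_I).\tag{5.1}
$$

If $S_k\ne\emptyset$, we also have, for every $f$,
$$
h_{S_k}(f)=\max\{h_{P_I}(f):\ f\in K_I,\ P_I\neq\emptyset\}.\tag{5.2}
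$$
To see this, take a maximizing pair $(x,v)$ in (2.1), with $v$ a vertex of the polytope $\{v:Gv\le b-Fx\}$. Then $B^Tf$ is a nonnegative combination of linearly independent tight rows of $G$. Extend these by further tight rows to a basis $I$. This gives $f\in K_I$, $v=v_I(x)$ and $x\in\Omega_I$.

In particular, $S_k$ is the convex hull of the $P_I$. That alone is not enough, since the hull of two overlapping polygons can alternate between them at every vertex. The upper bound in (5.1) rules out such behaviour.

### 5.2. Finding the arcs

**Proposition 5.2.** *Suppose $S_k\ne\emptyset$. In $O(L_{k-1})$ operations one can find $O(1)$ lines through the origin and, for each sector $Z$ between them, a basis $I(Z)$ such that $h_{S_k}=h_{P_{I(Z)}}$ on $Z$.*

*Proof.* Construct all the $P_I$ by Proposition 5.1 and discard the empty ones. We *mark* some of their vertices. If $\dim P_I\le1$, mark all its vertices. Otherwise $g_I$ is invertible, and we mark a vertex $g_I(x)$ if some nonconstant inequality defining $\Omega_I$ is tight at $x$. Each inequality accounts for at most two vertices, which are found by maximizing its linear part and inspecting neighbours. So there are $O(1)$ marked vertices, and we obtain them and their incident edges within the stated cost.

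An unmarked vertex of $P_I$ is the image of an interior point of $\Omega_I$. Near it, $P_I$ and $g_I(S)$ coincide, so they have the same normal cone there.

Take the following lines through the origin:

- the coordinate axes;
- the boundary lines of the nontrivial inequalities defining the $K_I$;
- the lines orthogonal to the edges at marked vertices;
- the lines orthogonal to differences of distinct marked points.

Let $Z$ be one of the resulting sectors. Each $K_I$ either contains $Z$ or misses it, and the same holds for the normal cone at each marked vertex. Also, all $f\in Z$ order the marked points in the same way. Call $I$ *eligible* if $Z\subseteq K_I$.

Suppose that for some eligible $I$, the sector misses the normal cones of all marked vertices of $P_I$. Then each $f\in Z$ is maximized on $P_I$ at an unmarked vertex, so $h_{P_I}(f)=h_{g_I(S)}(f)$. By (5.1) we may take $I(Z)=I$.

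Otherwise, for every eligible $I$ there is a marked point $r_I$ with $h_{P_I}(f)=\langle f,r_I\rangle$ throughout $Z$. By (5.2), $h_{S_k}$ is the maximum of these linear functions on $Z$. Their order is constant there, so a single $I$ attains the maximum throughout.

The case that applies, and the basis $I(Z)$, are determined by $O(1)$ tests at one point of $Z$. ∎

**Proof of Theorem 3.3.** Store the sets as in Proposition 5.1. This gives statement 2.

If no $P_I$ is two-dimensional, then $S_k$ is empty or is the hull of $O(1)$ points, and we construct it directly. Otherwise apply Proposition 5.2. The face exposed by $f$ is the subdifferential of the support function at $f$. Since $Z$ is open, every $f\in Z$ exposes the same face in $S_k$ as in $P_{I(Z)}$.

For each sector $Z$, extract the chain of edges of $P_{I(Z)}$ with outer normals in $Z$. If there are none, record the single vertex exposed by $Z$. A ray separating two consecutive sectors exposes in $S_k$ the segment from the end of the first chain to the beginning of the second. Insert this segment as an edge if its length is positive, and concatenate everything in counterclockwise order. Every edge of $S_k$ then occurs exactly once. We have used $O(1)$ of the steps of Proposition 5.1, on sequences of length $O(N_{k-1}+1)$. This proves statement 1.

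For statement 3, let $x'\in S_k$ and eliminate $v$ from $Ax+Bv=x'$, $Fx+Gv\le b$. This leaves $O(1)$ inequalities in $x$. Intersect the retained copy of $S_{k-1}$ with them, choose a point of the result, and query the normal cone of $S_{k-1}$ there.

It remains to bound the lengths of the numbers when the data are rational. An update creates $O(1)$ new points, namely cut points and vertices of the lower-dimensional $P_I$. Each is a vertex of a projection of a polytope with a description of polynomial length, and so has polynomial length itself. In the representation of the Appendix, every other point is the image of one of these $O(k)$ points under a product of maps $g_I$, with at most one factor from each time step. Every stored map is such a product. Hence all coordinates have a common denominator of polynomial length, and numerators of polynomial length. The stored counts and integrals are sums of $2^{O(k)}$ values of fixed polynomials in these coordinates, so they also have polynomial length. ∎

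**Proof of Proposition 3.4.** Fix the stored data. An algorithm making at most $c$ comparisons has at most $3^c$ computation paths. Each path is followed on a semialgebraic set of inputs and returns a fixed rational function of the input. Suppose the correct output takes $M$ different constant values on $M$ nonempty open sets. Each of these sets has a nonempty open subset on which a single path is followed, and the rational function of that path is then identically constant. Hence $3^c\ge M$.

For the first assertion, use the interiors of the $N$ normal cones. For the second, take $A$ to be the identity, $B=0$ and $D=0$. Choose the first row $C_1$ of $C$ so that it takes distinct values at the vertices and varies by less than $2$ on $S_{k-1}$. Set the other rows of $C$ and the other measurements to zero. For each $j=1,\dots,N-1$ there is an open interval of measurements for which $S_k$ is obtained by one cut that retains $j$ vertices. On that interval $N_k=j+2$. ∎

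## 6. Counting vertices for third-order plants

For $0<\delta<\rho\le1/4$ consider
$$
\hat d=(1-\lambda^2)(1-\rho\lambda),\qquad \hat n=(1+\lambda^2)\big(1-(\rho-\delta)\lambda\big).\tag{6.1}
$$
These polynomials are coprime, with $d_4=\rho>0$ and $n_4=\delta-\rho<0$. For small $\delta$ the odd and even time steps are nearly independent, and the vertices of $S_k$ will form a grid. A final measurement will cut obliquely across a corner of this grid.

### 6.1. Choosing the measurements

Given numbers $a_j$, let $\xi^\circ$ and $y^\circ$ be the response of (2.2), from the zero state, to the input $v_j^\circ=1-a_j$. Choose $z_j=y_j^\circ+1-a_j$. Put
$$
\zeta_j=\xi_j-\xi_j^\circ,\qquad e_j=\zeta_j-\rho\zeta_{j-1},
$$
both being zero for $j\le0$. The constraints $y_j\ge z_j-1$ and $v_j\le1$ become
$$
-a_j-e_{j-2}-\delta(\zeta_{j-1}+\zeta_{j-3})\ \le\ e_j\ \le\ a_j+e_{j-2}.\tag{6.2}
$$
The other two constraints say that the two slacks in (6.2) are at most $2$.

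Up to time $k+1$, the system (6.2) bounds all its variables by $2^{O(k)}\max|a_j|$. It is also homogeneous in $(a,\zeta)$. Multiplying all $a_j$ by a small positive rational number of polynomial length therefore makes the other constraints strict everywhere, and only rescales the solution set. So we may ignore those constraints and identify $S_k$ with the set of triples $(\zeta_{k-2},\zeta_{k-1},\zeta_k)$ allowed by (6.2).

Let $k=2\nu\ge4$. For $\sigma\in\{\pm1\}^k$, define $e^\sigma$ by successively taking the upper bound in (6.2) when $\sigma_j=1$ and the lower bound when $\sigma_j=-1$. Let $x^\sigma$ be the resulting state. Call $(a_1,\dots,a_k)$ *regular* if along every $e^\sigma$ each upper bound strictly exceeds the corresponding lower bound.

For regular data, induction on $j$ shows that (6.2) defines a combinatorial cube with vertices $e^\sigma$. Exactly the inequalities selected by $\sigma$ are tight at $e^\sigma$. Hence the normal cones of the cube, labelled by signs, are the same for all regular data. The same is then true of its projection $S_k$.

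Define
$$
\varepsilon_i=\sigma_{2i-1}\sigma_{2i+1}\cdots\sigma_{k-1},\qquad \varepsilon_i'=\sigma_{2i}\sigma_{2i+2}\cdots\sigma_k\qquad(1\le i\le\nu).
$$
Order the vectors $\varepsilon$ lexicographically, with the last component most significant, and order the vectors $\varepsilon'$ in the same way. This arranges the sign vectors $\sigma$ in a $2^\nu\times2^\nu$ *grid*.

### 6.2. The grid of vertices

**Proposition 6.1.** *There is an absolute integer constant $c\ge1$ such that the following holds whenever $1/\rho\ge4$ is an integer, $0<\delta\le\rho^{ck}$ and the data are regular. The $x^\sigma$ are distinct and are the vertices of $S_k$. At an interior grid point, the edges of $S_k$ are exactly the four segments to its grid neighbours, and every nonzero normal vector has negative first component.*

*Proof.* By the preceding remarks it suffices to treat $a_j=3^j$, provided that these data are shown to be regular.

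First let $\delta=0$. Then (6.2) splits into two systems, one for each parity, of the form
$$
|u_i|\le\gamma_i+u_{i-1},\qquad u_0=0,\qquad\text{with }\gamma_{i+1}>R_i:=\gamma_1+\dots+\gamma_i .
$$
The range of $u_i$ is $[-R_i,R_i]$, so the data are regular.

Put $H_1=0$ and $H_{i+1}=\rho^2H_i+u_i$. Let $\varphi_i(s)$ be the least value of $H_i$ subject to $u_i=s$. This function is convex and piecewise affine. Call its breakpoints and the endpoints of its domain its *knots*. We claim that its slopes lie in $[-2,2]$ and that its knots are the $2^i$ numbers $\pm\gamma_1\pm\dots\pm\gamma_i$.

This is clear for $\varphi_1=0$. If it holds for $i$, then $\chi(u)=\rho^2\varphi_i(u)+u$ has slopes in $[1/2,3/2]$, so
$$
\varphi_{i+1}(s)=\chi\big(\max\{|s|-\gamma_{i+1},-R_i\}\big).
$$
The knots of this function are the numbers $\pm(\gamma_{i+1}+u)$, where $u$ is a knot of $\varphi_i$. This proves the claim.

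Label the knots by the successive signs chosen in this recursion, which are the relevant components of $\sigma$. The two middle knots both come from $u=-R_i$, and each half repeats the previous list in direct or reversed order. By induction, consecutive knots differ in exactly one of these signs. The knots of $\varphi_\nu$ are the sums $\sum\varepsilon_i\gamma_i$, or $\sum\varepsilon'_i\gamma_i$ for the even system, so they occur in grid order.

In the coordinates $(s,t,h)=(e_{k-1},e_k,\zeta_{k-2})$, the lower boundary of $S_k$ is the graph
$$
h=\rho\,\varphi_\nu^{\rm odd}(s)+\varphi_\nu^{\rm even}(t).
$$
It has a vertex over each pair of knots. These $2^k$ vertices must be the $x^\sigma$. Over each grid cell there is a quadrilateral facet, and by the preceding paragraph its four vertices come from a two-dimensional face of the cube.

The outer normal of such a facet is a linear function $\mu s+\mu't-h$ with $|\mu|\le2$. Since $s=\zeta_{k-1}-\rho\zeta_{k-2}$ and $t=\zeta_k-\rho\zeta_{k-1}$, its coefficient of $\zeta_{k-2}$ is $-\rho\mu-1<0$.

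Now let $\delta>0$. Consider the following conditions:

- the data are regular;
- for each cell, the plane through three of its vertices has all $x^\sigma$ outside the cell strictly on one side;
- the outer normal of that plane has negative first component.

They are strict sign conditions on integer polynomials in $\rho$ and $\delta$, of degree $O(k)$ and with coefficients of total absolute value $2^{O(k)}$. They hold at $\delta=0$, where each polynomial has absolute value at least $\rho^{O(k)}$. So they persist for $\delta\le\rho^{ck}$ if $c$ is large enough.

The four vertices of each cell still come from a two-dimensional face of the cube, and so still form a planar quadrilateral, which is a facet. At an interior grid point, four of these facets form a closed cycle. They are therefore all the facets at that vertex, and their normals generate its normal cone. ∎

### 6.3. The effect of one more measurement

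Put $\tau=-2a_{k+1}$. By (6.2), a state in $S_k$ has a successor exactly when
$$
\kappa:=2e_{k-1}+\delta(\zeta_k+\zeta_{k-2})\ \ge\ \tau .
$$
Here $\kappa$ is a linear function of the state. Write $N(\tau)$ for the resulting value of $N_{k+1}$.

**Proposition 6.2.** *Assume the hypotheses of Proposition 6.1. Let $\tau_1<\tau_2$ be values that $\kappa$ takes on $S_k$, but not at a vertex. Suppose that the $M$ vertices in the slab $\tau_1<\kappa<\tau_2$ are all interior grid points. Let $E^-$ and $E^+$ count the edges joining them to vertices below and above the slab, respectively. Then*
$$
N(\tau_1)-N(\tau_2)=2M+E^--E^+ .
$$

*Proof.* Apply Theorem 3.2 at time $k+1$, with $\tau\in\{\tau_1,\tau_2\}$. Only four faces $\Psi$ can occur: the square itself, its sides $v=1$ and $y=z_{k+1}-1$, and their common corner. For the first three, (P) says that $\Phi$ has a vertex with $\kappa>\tau$. For the corner it says that $\Phi$ has vertices on both sides of the plane $\kappa=\tau$.

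Condition (D) does not depend on $\tau$. Nor does the dimension of the resulting face, since by statement 2 its normal cone does not. So $S_k$ itself, and every face without a vertex in the slab, contributes equally to the two counts.

Let $\Phi$ be a proper face with a vertex in the slab. By Proposition 6.1, every $x^*\in\operatorname{ri}\mathcal N_{S_k}(\Phi)$ has $x_1^*<0$. Since $d_4>0>n_4$, equation (3.2) shows that (D) fails for the square and holds for the two sides and the corner.

On either side, the passage from a state to its successor is an invertible affine map, because $d_4$ and $n_4$ are nonzero. When (P) holds, a side therefore gives a face of dimension $\dim\Phi$, and the corner gives one of dimension $\dim\Phi-1$. So these faces $\Phi$ contribute two vertices for each vertex with $\kappa>\tau$, and one for each edge crossing $\kappa=\tau$. Subtracting the two counts gives the formula. ∎

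**Proof of Theorem 3.6.** We use the #P-complete problem of counting the subsets of given positive integers $\omega_1,\dots,\omega_\ell$ that have a given sum $T$; see [19, 10]. Put $W=\sum\omega_i$. We may assume $0<T<W$. Define
$$
\theta=2T-W,\qquad \beta_i=2W3^i\ \ (i\le\ell+1),\qquad \alpha_i=\beta_i+\omega_i\ \ (i\le\ell).
$$
Each term of the sequences $(\alpha_i)$, $(\beta_i)$ and $(3^i)$ exceeds the sum of its predecessors. Take $\nu=2\ell+1$, $k=2\nu$ and
$$
(a_{2i-1},a_{2i})=\begin{cases}(\delta\alpha_i,\ \delta3^i),&1\le i\le\ell,\\ (3^i,\ \beta_{i-\ell}),&\ell<i\le\nu.\end{cases}
$$

In the estimates below, $O(\cdot)$ hides a factor of at most $\Lambda=2^{c'\ell}W$, where $c'$ is a sufficiently large absolute integer constant. This factor does not depend on $\rho$ or $\delta$. Choose $\rho=1/(8\Lambda)$ and $\delta=\rho^{ck}$. All these numbers have polynomial length.

*Regularity.* Compare $e^\sigma$ with the uncoupled sequence $\bar e_j=\sigma_j(a_j+\bar e_{j-2})$. For $j\le2\ell$ all variables are $O(\delta)$, and afterwards they are $O(1)$. Hence
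$$
e_j^\sigma-\bar e_j=O(\delta^2)\quad(j\le2\ell),\qquad e_j^\sigma-\bar e_j=O(\delta)\quad(j\le k).
$$
The gap between the bounds in (6.2) is at least $2\delta-O(\delta^2)$ for $j\le2\ell$, and at least $2-O(\delta)$ afterwards. So the data are regular.

*Values at the vertices.* Put
$$
\Gamma=\sum_{i=\ell+1}^{\nu}3^i,\qquad \bar\kappa=\frac{\kappa-2\Gamma-\delta\beta_{\ell+1}}{2\delta},\qquad s=\sum_{i=1}^{\ell}\varepsilon_i\alpha_i,\qquad t=\sum_{i=1}^{\ell}\varepsilon'_{\ell+i}\beta_i .
$$
If $\varepsilon_i=-1$ for some $i>\ell$, then $\kappa\le2\Gamma-1$, and so $\bar\kappa<-2W$.

Otherwise all odd steps after time $2\ell$ use the upper bound in (6.2), which has no coupling term. Consequently
$$
e_{k-1}=\Gamma+e_{2\ell-1}=\Gamma+\delta s+O(\delta^2).
$$
Also $\zeta_k+\zeta_{k-2}=e_k+e_{k-2}+O(\rho)$. Up to $O(\rho)$, this equals $-\beta_{\ell+1}$ if $\sigma_k=-1$, and $\beta_{\ell+1}+2t$ if $\sigma_k=1$. In the first case $\bar\kappa=s-\beta_{\ell+1}+O(\rho)<-2W$. In the second,
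$$
|\bar\kappa-(s+t)|\le1/8.\tag{6.3}
$$
Thus (6.3) holds on the corner rectangle of the grid given by $\varepsilon_{\ell+1}=\dots=\varepsilon_\nu=1$ and $\varepsilon'_\nu=1$, and $\bar\kappa<-2W$ at all other vertices.

*The slab.* Let $\tau_1$ and $\tau_2$ correspond to $\bar\kappa=\theta-\frac12$ and $\bar\kappa=\theta+\frac12$. Since $s+t$ is an integer and $|\theta|<W$, neither value is taken at a vertex. There are vertices below the slab, and the vertex with all signs positive is above it. The vertices in the slab are those of the rectangle with $s+t=\theta$. Now
$$
s+t=\sum_{i=1}^\ell(\varepsilon_i+\varepsilon'_{\ell+i})\beta_i+\sum_{i=1}^\ell\varepsilon_i\omega_i .
$$
The first sum is a multiple of $12W$, and it vanishes only if all its coefficients do. Hence $s+t=\theta$ exactly when $\varepsilon'_{\ell+i}=-\varepsilon_i$ for all $i\le\ell$ and the $\omega_i$ with $\varepsilon_i=1$ sum to $T$.

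The signs $\varepsilon'_1,\dots,\varepsilon'_\ell$ remain free. So each solution of the subset sum problem gives a run of $2^\ell$ consecutive vertices on a grid line. Because $0<T<W$, neither $s$ nor $t$ takes an extreme value, and the run lies in the interior of the rectangle.

On the rectangle, $s$ increases strictly in the first grid direction, and $t$ increases strictly from one run to the next in the second. By (6.3), each run in the slab therefore has $2^\ell+1$ edges leading above the slab and $2^\ell+1$ leading below it. Proposition 6.2 gives
$$
N(\tau_1)-N(\tau_2)=2^{\ell+1}\cdot\#\Big\{U\subseteq\{1,\dots,\ell\}:\ \sum_{i\in U}\omega_i=T\Big\}.
$$
Two vertex counts for the plant (6.1) thus determine the number of solutions. ∎

## 7. Discussion

The concluding section of [8] asks how to locate the precursors of vertices and how to obtain the supporting directions needed to continue the recursion. The method of [9] does this with explicit lists. Theorem 3.2 does it for time-varying multivariable plants, with a linear bound on the work. For second-order plants, Theorem 3.3 supplies a precursor and its entire normal cone in a logarithmic number of operations.

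Two limitations should be kept in view. The logarithmic bound counts exact arithmetic operations, and for rational data the numbers have polynomial, not bounded, length. Also, Theorem 3.6 concerns counting, and its plant depends on the instance. It does not exclude fast support queries at order three, and it leaves open whether counting is hard for one fixed standard scalar plant.

## Appendix

**Proof of Proposition 5.1.** Polygons of dimension at most one are stored explicitly. Any other polygon is stored as the counterclockwise sequence of its directed edges, starting anywhere.

We use the following fact about sequences of length $N$ stored in AVL trees [4]. The height is $O(\log(N+2))$, and splitting at a given position and concatenation take $O(\log(N+2))$ steps. These algorithms access trees only by reading heights and sizes, by *opening* a tree into its left subtree, root item and right subtree, and by *making* a new tree from such a triple.

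A nonempty tree is represented by a *handle* $(g,\mathsf n)$, where $g$ is an invertible affine map and $\mathsf n$ points to a node. A node contains a left handle, an edge and a right handle, and either handle may be empty. It also stores its height, its number of edges, and the integrals of $x_1^ix_2^j\,dx_l$ along its edges for $i+j\le2$ and $l=1,2$. The handle stands for the tree of $\mathsf n$ with $g$ applied to every endpoint. If $\det g<0$, the tree is also mirrored and every edge is reversed. This convention respects composition, AVL balance and counterclockwise orientation.

To open a handle, compose $g$ with the maps of the two child handles, transform the root edge, and exchange the children if $\det g<0$. To make a tree, create one node and attach the identity map. The integrals of a handle follow from those of its node by a change of variables, with a change of sign if the edges are reversed. Opening and making thus cost $O(1)$. Nodes are never altered, so they can be shared, and the AVL algorithms behave exactly as on the expanded trees.

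The stored sizes give the number of vertices and the $i$-th vertex. The integrals give the area and centroid by Green's theorem.

One descent finds the first edge satisfying any constant-time test that is monotone along the sequence. The angles of the outer normals, measured in $[0,2\pi)$ from the first normal, are increasing, and they can be compared using determinants and inner products. So a descent finds a vertex maximizing a given linear function. Two descents, followed by $O(1)$ splits and concatenations, give the chain belonging to a sector.

Cut the boundary at a minimizer and a maximizer of a nonzero linear function. The function is monotone on each of the two chains, so searching them gives the at most four edges that meet a given level line. Taking a line through a given point decides membership and gives the normal cone at that point.

If the boundary line of a half-plane meets the interior of the polygon, the intersection is formed by $O(1)$ splits and concatenations, shortening at most two edges and inserting one. Otherwise the intersection is the whole polygon, an edge, a vertex or empty.

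Finally, an invertible affine map is applied by changing one handle. The image under a singular map is a point or a segment, found by at most two maximizations. ∎
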